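# Optimal Robust Simplifications by Depth-First Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Telle, Ferri and Håvardstun explain a Time Series Classifier by replacing a time series with straight-line segments, chosen to keep its class and to minimize a weighted sum of error, number of segments and fragility. Their main theorem finds the optimum in polynomial time under a gap condition: ignoring fragility, only polynomially many simplifications are close to the least costly one. Their proof also assumes that the least costly simplification keeps the class, and that the classifier and the fragility can be evaluated in polynomial time. We give a simpler proof under the same assumptions. One identity and a pruned depth-first search replace the ranked table, the heaps and the special cases for the end segments. We also show that the assumption on the class cannot be dropped: with the gap condition alone, a deterministic algorithm may need exponentially many calls to a black-box classifier.

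**Keywords:** Time Series, Simplification, Dynamic Programming, Near-Optimal Solutions

## 1. Introduction

A few straight lines are easier to read than a raw time series. They can help explain the decision of a classifier if they receive the same class as the original, and keep it under small perturbations. Telle, Ferri and Håvardstun [1] turned this idea into an optimization problem. Error and number of segments make up the *cost* of a simplification, and lack of robustness adds a penalty between $0$ and $\gamma$.

Their main result [1, Theorem 4] concerns a series on $n$ points for which the least costly and the $q$th least costly simplifications differ in cost by at least $\gamma$, where $q=n^c$ for a constant $c$. It says that the optimum can then be found in polynomial time. Their ORS-Algorithm ranks $q$ partial solutions at each time step, merging earlier rankings with heaps. Since the first and last segments extend to the ends of the series, it uses four kinds of error term and a separate final pass.

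In this paper we prove the theorem without ranking anything, in Theorems 1 and 2. The proof rests on two observations.

- When a point is appended to a simplification, the change in cost depends only on that point and the previous two. We can thus work with complete simplifications throughout, and the end segments need no separate treatment.
- The gap condition says that fewer than $q$ simplifications have cost less than the minimum plus $\gamma$. A depth-first search in the manner of Byers and Waterman [2] lists them. The number $q$ appears only in the analysis, so the algorithm need not know $c$.

One hypothesis has to be made explicit. The optimum in [1] is taken over simplifications with the same class as the original series. The proof of [1, Theorem 2] compares the output with the least costly simplification, and so assumes that this one has the right class. The printed statement of [1, Theorem 4] omits this assumption. We state it, and we show in Theorem 4 that the result is false for black-box classifiers without it.

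After related work and definitions, Section 4 gives the proof, followed by an optional refinement that improves on the runtime in [1]. Section 5 gives the counterexample.

## 2. Related Work

Dynamic programming for approximating a curve by line segments goes back to Bellman [3]. The problem with robustness is from [1], as is the argument that a penalty of at most $\gamma$ cannot make up for a cost difference of $\gamma$. We reuse that argument in inequality (4). Håvardstun et al. [4] later evaluated the version without robustness, and we borrow the word *loyal* from them. We know of no earlier proof of the theorem besides the one in [1].

Ranking the best solutions of a dynamic program was studied by Bellman and Kalaba [5], and is surveyed in [6]. The ORS-Algorithm belongs to this family. One could also encode simplifications as paths and apply Eppstein's algorithm for the $k$ shortest paths [7]. That route is at least as fast as ours, but relies on persistent heaps.

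The work closest to our proof is that of Byers and Waterman [2]. They list all near-shortest paths of an acyclic network by depth-first search, pruning with the exact distance to the destination; see also Carlyle and Wood [8]. Our search is their method, and we prove what we need of it. What we add is identity (1), which lets the search run directly on simplifications, and the observation that such a listing suffices for the theorem. Computing squared errors in constant time, as we do in Section 4.3, is standard; see Perez and Vidal [9].

Other ways of explaining time series classifiers are known to be NP-hard, such as tweaking [10] and counterfactual substitution [11]. Our lower bound applies the usual adversary argument for unstructured search.

## 3. Standard definitions

A time series $ts$ consists of $n\ge 2$ points $p_t=(x_t,y_t)$ with $x_1<\dots<x_n$. A binary Time Series Classifier (TSC) $h$ assigns a class in $\{0,1\}$ to each such series. For $a<b$, let $\ell_{ab}$ be the line through $p_a$ and $p_b$.

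A *simplification* is a set $S\subseteq\{1,\dots,n\}$ with $|S|\ge2$. Its time series $sts_S$ is obtained by joining consecutive chosen points, extending the first segment to $x_1$ and the last to $x_n$, and reading off the values at $x_1,\dots,x_n$. We write $err(S)$ for the squared Euclidean distance between $ts$ and $sts_S$. We call $S$ *loyal* if $h(sts_S)=h(ts)$. The full set $\{1,\dots,n\}$ is always loyal.

The *fragility* $frag(S)$ is the fraction of a sample of perturbations of $sts_S$ whose class differs from $h(ts)$. We regard the sampling as fixed in advance, and our algorithm uses only that $0\le frag(S)\le1$.

As in [1], an arithmetic operation counts as one step. To *evaluate* $S$ is to test its loyalty and compute $frag(S)$. We count evaluations separately from other work.

## 4. A Search Algorithm for Optimal Robust Simplifications

We start with the problem of [1], in our notation.

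**Definition 1.** *Given $\alpha,\beta,\gamma\ge0$, let*

$$cost(S)=\alpha\cdot err(S)+\beta\cdot(|S|-1),\qquad total(S)=cost(S)+\gamma\cdot frag(S).$$

*An optimal robust simplification is a loyal simplification of least total.*

Let $\mu$ be the least cost of any simplification, loyal or not. Call $S$ *cheap* if $cost(S)<\mu+\gamma$. The two hypotheses are as follows.

- **Gap condition for $q$.** Fewer than $q$ simplifications are cheap. In other words, the $q$th least costly one, if it exists, costs at least $\mu+\gamma$.
- **Loyalty condition.** The least costly simplification is loyal. If several tie and $\gamma>0$, it is enough that one of them is loyal. If $\gamma=0$ we mean, as in [1], the one that the dynamic program returns.

### 4.1. Error and simplicity: One Recurrence

Say that $S$ *ends in* $(i,j)$ if $i<j$ are its two largest elements. The *children* of $S$ are then the sets $S+k=S\cup\{k\}$ with $j<k\le n$. This arranges all simplifications in a forest, whose roots are the two-element sets. We count $S$ among its own ancestors and descendants, and let $low(S)$ be the least cost of a descendant of $S$.

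Passing from $S$ to $S+k$ adds one segment and leaves the curve unchanged up to $x_j$. To the right of $x_j$, it replaces the line $\ell_{ij}$ by $\ell_{jk}$. Hence, writing

$$E_j(a,b)=\alpha\sum_{t>j}\bigl(y_t-\ell_{ab}(x_t)\bigr)^2,\qquad \Delta(i,j,k)=\beta+E_j(j,k)-E_j(i,j),$$

we have for every $S$ ending in $(i,j)$ that

$$cost(S+k)=cost(S)+\Delta(i,j,k).\tag{1}$$

For $i<j$, in order of decreasing $j$, define

$$g(i,j)=\min\Bigl(\{0\}\cup\{\Delta(i,j,k)+g(j,k): j<k\le n\}\Bigr).\tag{2}$$

**Theorem 1.** *If $S$ ends in $(i,j)$, then*

$$low(S)=cost(S)+g(i,j).\tag{3}$$

*The table $g$, the value $\mu$ and a simplification $S_1$ of cost $\mu$ can be computed in $O(n^3)$ steps.*

**Proof 1.** A descendant of $S$ is either $S$ or a descendant of a child $S+k$, and that child ends in $(j,k)$. So (3) follows from (1) and (2) by downward induction on $j$.

The root costs and the values $E_j(i,j)$ and $E_j(j,k)$ are $O(n^2)$ numbers, each computable in $O(n)$ steps. Once they are stored, each $\Delta(i,j,k)$ takes $O(1)$ steps and each entry of $g$ takes $O(n)$. Now $\mu$ is the least value of $low$ at a root. To find $S_1$, start at such a root and, while the current cost exceeds $\mu$, move to a child with $low=\mu$. □

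### 4.2. Adding Robustness: Pruned Search

The algorithm has two stages, with pseudo code in the Appendix.

**Stage 1.** Compute $g$, $\mu$ and $S_1$.

**Stage 2.** Traverse the forest depth-first, entering a node $S$ only if $low(S)<\mu+\gamma$. The *candidates* are $S_1$ and the cheap nodes entered. Evaluate each candidate when it is found, and return a loyal one of least total.

We can now prove the main result.

**Theorem 2.** *Assume the gap condition for $q$ and the loyalty condition. Then the algorithm returns an optimal robust simplification, using at most $q$ evaluations, $O(n^3+qn^2)$ further steps and $O(n^2)$ further memory. In particular, it runs in polynomial time if $q=n^c$ for a constant $c$ and evaluations take polynomial time.*

**Proof 2.** The test $low(S)<\mu+\gamma$ says that $S$ has a cheap descendant. Thus the search enters exactly the ancestors of the cheap simplifications, and every cheap simplification is a candidate.

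There are fewer than $q$ cheap simplifications, each with fewer than $n$ ancestors. So there are at most $q$ candidates, and fewer than $qn$ nodes are entered. We test the $O(n^2)$ roots and fewer than $n$ children of each node entered, and by (1) and (3) each test takes $O(1)$ steps. We store only the tables, the current path and the best candidate so far. This gives the stated bounds.

By the loyalty condition, some loyal candidate $R$ has cost $\mu$: for $\gamma>0$ every simplification of cost $\mu$ is cheap, and for $\gamma=0$ we take $R=S_1$. If $S$ is not a candidate then it is not cheap, and so

$$total(S)\ \ge\ cost(S)\ \ge\ \mu+\gamma\ \ge\ total(R).\tag{4}$$

Hence the best loyal candidate is optimal. □

Neither condition has to be checked in advance. By the first two inequalities of (4), any output with total at most $\mu+\gamma$ is optimal. The proof also works unchanged if the squared error is replaced by any sum of pointwise losses, each computable in constant time.

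### 4.3. A faster implementation

The ORS-Algorithm takes $O(n^3+qn\log n)$ steps besides its evaluations [1, Theorem 3], and keeps a table with $qn$ entries. Two small changes bring our search below that time bound. They are not needed for Theorem 2.

**Theorem 3.** *Under the hypotheses of Theorem 2, and for squared Euclidean error, the number of steps can be reduced to $O(n^2\log n+qn)$, with the same bounds on evaluations and memory.*

**Proof 3.** Expanding the square makes $E_j(a,b)$ a linear combination of the sums over $t>j$ of $1,\ x_t,\ y_t,\ x_t^2,\ x_ty_t,\ y_t^2$. With these suffix sums stored, each $E_j(a,b)$ takes $O(1)$ steps, and so does each root cost $\beta+E_0(a,b)$.

Next, write

$$\Delta(i,j,k)+g(j,k)=\bigl[\beta-E_j(i,j)\bigr]+\bigl[E_j(j,k)+g(j,k)\bigr].$$

The first bracket does not depend on $k$, and the second does not depend on $i$. When Stage 1 reaches $j$, sort the indices $k>j$ by the second bracket. This takes $O(n^2\log n)$ steps in all, and the head of the list gives each $g(i,j)$ in $O(1)$ steps.

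By (1) and (3), the same list orders the children of any node with largest element $j$ by non-decreasing $low$. Stage 2 can therefore try the children in this order and stop at the first one refused. At most one child is refused per node entered, so Stage 2 takes $O(n^2+qn)$ steps, including writing out the candidates. □

## 5. Necessity of the loyalty condition

The gap condition does not involve the classifier, so it leaves $h$ free to reject every cheap simplification. We show that the problem can then be intractable.

**Theorem 4.** *For every $n\ge5$ there is a time series on $n$ points, with factors $\alpha,\beta,\gamma>0$, that satisfies the gap condition for $q=n^2$, such that the following hold.*

*(a) A deterministic algorithm that uses $h$ as a black box, and finds an optimal robust simplification for every $h$, makes at least $2^n-n-2$ calls to $h$ in the worst case. Calls made to compute fragility are included.*

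*(b) If $h$ is given as a polynomial-time program, finding an optimal robust simplification for this family of series is NP-hard.*

**Proof 4.** Take $p_t=(t,t^2)$, $\alpha=n^{-5}$, $\beta=2$ and $\gamma=1$. Since

$$t^2-\ell_{ab}(t)=(t-a)(t-b),$$

the series $sts_S$ agrees with $ts$ exactly at the times $t\in S$, and $err(S)<n^5$. Thus distinct sets give distinct series, and

$$2|S|-2\ \le\ cost(S)\ <\ 2|S|-1.$$

So $\mu+\gamma<4$, and only two-element sets can be cheap. This gives the gap condition for $q=n^2$. As $2^n-n-1\ge n^2$ for $n\ge5$, the $q$th least costly simplification exists.

Let $N=\{1,\dots,n\}$. For every $h$ and every $S\ne N$ we have

$$total(S)<2|S|\le 2n-2\le total(N).$$

Hence $N$ is optimal if and only if it is the only loyal simplification.

(a) Run the algorithm with the classifier that gives class 1 to $ts$ and class 0 to every other series. It must return $N$. Suppose it never calls $h$ on $sts_Z$, for one of the $2^n-n-2$ simplifications $Z\ne N$. Changing the class of that one series to 1 leaves the run unchanged. But $Z$ is now loyal, so the answer $N$ is wrong.

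(b) Let $\varphi$ be a Boolean formula in variables $v_3,\dots,v_{n-1}$. A series $z$ with values $z_1,\dots,z_n$ defines an assignment, in which $v_t$ is true exactly when $z_t=t^2$. Let $h(z)=1$ if $z=ts$, or if $z_n\ne n^2$ and this assignment satisfies $\varphi$. Otherwise let $h(z)=0$.

A loyal $S\ne N$ then yields a satisfying assignment. Conversely, a satisfying assignment yields the loyal set $\{1,2\}\cup\{t: v_t\text{ is true}\}$, which omits $n$. So the optimum differs from $N$ exactly when $\varphi$ is satisfiable. □

Stating the gap condition for loyal simplifications only would not help, since each classifier used in (a) admits at most two of them.

## 6. Conclusions and Future Work

Under the gap and loyalty conditions, and with polynomial-time evaluations, one recurrence and one depth-first search find an optimal robust simplification in polynomial time. The algorithm does not need to know $q$, and its memory does not grow with $q$. For black-box classifiers the gap condition alone is not enough.

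We have not tested the algorithm experimentally. It still evaluates every cheap simplification, and the ECG200 experiment in [1] shows that there can be very many of these. It would be interesting to know which properties of a classifier allow groups of nearly identical candidates to be dismissed together without losing optimality.

## 7. Appendix

### 7.1. Pseudo code for the search algorithm

This is the algorithm of Theorem 2. Each node obtains its cost from its parent by (1), and its value of $low$ from (3).

```
compute g by (2)
S := a root with least low(S);  μ := low(S)
while cost(S) > μ do S := a child of S with low = μ
best := none;  Offer(S)
for each root R do Visit(R)
return best

procedure Visit(S)
    if low(S) < μ + γ then
        if cost(S) < μ + γ then Offer(S)
        for k := max(S) + 1 to n do Visit(S + k)

procedure Offer(S)
    if S is loyal and (best = none or total(S) < total(best)) then
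        best := S
```
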